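# A short proof of the trace formula for data augmentation operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin, Hobert and Khare proved that a data augmentation Markov operator is trace-class exactly when its transition density is integrable along the diagonal. In that case, the $k$th power sum of its eigenvalues is the diagonal integral of the $k$-step density. We give a short proof of the full theorem. The idea is to compute the trace in an orthonormal basis for which Parseval's identity holds for every probability density, square integrable or not. The two directions of the trace-class criterion then become a single equality, and one more line gives all the power sums. The proof takes place in one Hilbert space and uses no theorem on Hilbert–Schmidt kernels.

## 1 Introduction

The speed at which a reversible Markov chain Monte Carlo algorithm converges is governed by the spectral gap of its Markov operator. On a continuous state space this gap can rarely be computed. Qin, Hobert and Khare (2019), henceforth QHK, showed how to estimate it for a data augmentation (DA) algorithm (Tanner and Wong, 1987) whose operator $P$ is trace-class. Their method rests on their Theorem 2. If $p^{(k)}$ denotes the $k$-step transition density and $p=p^{(1)}$, the theorem says that $P$ is trace-class exactly when $\int p(u,u)\,\mu(du)<\infty$, and that its eigenvalues then satisfy

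$$
\sum_i \lambda_i^k=\int p^{(k)}(u,u)\,\mu(du),\qquad k=1,2,\dots
$$

Both directions of the criterion are used in practice. Hamura (2026), for example, applies them to show that one sampler for Student-$t$ regression is trace-class and another is not. Our purpose is to give a simpler proof of this theorem.

The difficulty is that the density ratio $\varphi=\pi_{U,V}/(\pi_U\pi_V)$ underlying the algorithm is known at the outset only to be integrable. QHK work in three Hilbert spaces and proceed in three stages. They first assume that $\varphi$ is square integrable and expand it in a product basis. For the converse, they construct a second kernel that is square integrable, and identify it with $\varphi$ by Dynkin's $\pi$–$\lambda$ theorem. Finally, they represent each $P^k$ as a new DA operator, treating even and odd $k$ separately.

The shortest alternative we know writes $P=T^*T$, where $T$ is a conditional expectation operator, and quotes the theorem that Hilbert–Schmidt operators are those with square integrable kernels (see e.g. Reed and Simon, 1980, Theorem VI.23). That theorem is essentially the case $k=1$. Its standard proof contains the same product basis and the same construction of a second kernel, which must still be identified with $\varphi$. General trace formulas do not avoid the work either. They assume a continuous kernel (Simon, 2005, Theorem 3.9), or they replace the diagonal by an averaged one and use maximal functions or martingales (Brislawn, 1988, 1991).

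We remove these steps by using the fact that $\varphi$ is non-negative. For a suitable basis, Fatou's lemma extends Parseval's identity to all non-negative integrable functions, with $\infty$ allowed on both sides. The trace can therefore be computed before we know whether $\varphi$ is square integrable. No separate converse, product basis or second kernel is needed. The higher powers follow from the same calculation in an eigenbasis, without a DA representation of $P^k$.

The individual tools are classical. Treating a kernel as a family of vectors, and testing it on a countable dense set, comes from the theory of Carleman operators (Korotkov, 1966; Halmos and Sunder, 1978). When those vectors are already known to lie in the Hilbert space, our trace computation is the usual one for a covariance operator (see e.g. Carmeli et al., 2005). The truncation in Section 3 is the familiar device for proving the converse of Hölder's inequality, and identity (6) below is due to Liu, Wong and Kong (1994). Our contribution is the way these are combined, which we have not seen elsewhere.

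Section 2 fixes notation and states the background facts we use. Section 3 extends Parseval's identity, and Section 4 states and proves the theorem. Section 5 gives an example.

## 2 Markov operators

Let $(S_U,\mathcal U,\mu)$ be a $\sigma$-finite measure space with $\mathcal U$ countably generated, and let $\pi_U$ be a probability density with respect to $\mu$. Write

$$
\langle f,g\rangle=\int_{S_U} f(u)\overline{g(u)}\,\pi_U(u)\,\mu(du),\qquad \|f\|^2=\langle f,f\rangle .
$$

We use this notation whenever the integrand is integrable or non-negative. In the latter case the value may be $\infty$. The spaces $L^1(\pi_U)$ and $L^2(\pi_U)$ consist of complex valued functions.

Let $p(u,u')$ be a Markov transition density (Mtd) that leaves $\pi_U$ invariant. Put $p^{(1)}=p$ and

$$
p^{(k)}(u,u')=\int_{S_U}p^{(k-1)}(u,w)\,p(w,u')\,\mu(dw),\qquad k\ge2 .
$$

For $f$ that is either non-negative or in $L^2(\pi_U)$, set $P^0f=f$ and

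$$
P^kf(u)=\int_{S_U}p^{(k)}(u,u')f(u')\,\mu(du'),\qquad k\ge 1 .
$$

By Jensen's inequality, $P=P^1$ is a contraction on $L^2(\pi_U)$, and on that space $P^k$ is its $k$th power.

A bounded operator $A$ is *non-negative* if $\langle Af,f\rangle\ge0$ for all $f$. Such an operator is *trace-class* if it is compact and its eigenvalues, counted with multiplicity, have a finite sum. Beyond elementary integration and Hilbert space theory, we use three facts.

* **(F1)** The space $L^2(\pi_U)$ is separable (Billingsley, 1995, Theorem 19.2).
* **(F2)** For any orthonormal basis $\{e_i\}$, a non-negative operator $A$ is trace-class if and only if $\sum_i\langle Ae_i,e_i\rangle<\infty$ (Reed and Simon, 1980, Theorems VI.18 and VI.21).
* **(F3)** A compact non-negative operator has an orthonormal basis of eigenfunctions (Reed and Simon, 1980, Theorem VI.16).

QHK's proof also uses all three. None of them concerns kernels.

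## 3 Parseval's identity for densities

**Proposition 1.** *There is a finite or countable orthonormal basis $\{e_i\}$ of $L^2(\pi_U)$, consisting of bounded functions, such that every non-negative $g\in L^1(\pi_U)$ satisfies*

$$
\sum_i|\langle g,e_i\rangle|^2=\|g\|^2\quad\text{in }[0,\infty]. \tag{1}
$$

*Proof.* By (F1), the set of bounded non-negative functions has a countable subset $D$ that is dense in it for the norm $\|\cdot\|$. The span of $D$ is dense in $L^2(\pi_U)$. Applying Gram–Schmidt to $D$, and skipping dependent terms, gives an orthonormal basis $\{e_i\}$ of bounded real functions. Each element of $D$ is a finite linear combination of the $e_i$.

Let $M^2$ be the left side of (1). Bessel's inequality gives $M\le\|g\|$. For the reverse inequality we may assume $M<\infty$. By the Cauchy–Schwarz inequality for finite sums,

$$
\langle g,h\rangle\le M\|h\|\qquad\text{for all }h\in D .
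$$

Any bounded $h\ge0$ is the limit, in norm and almost everywhere, of a sequence from $D$. By Fatou's lemma it satisfies the same inequality. Taking $h=\min(g,n)$ gives

$$
\|h\|^2\le\langle g,h\rangle\le M\|h\| .
$$

Hence $\|\min(g,n)\|\le M$ for every $n$, and $\|g\|\le M$ by monotone convergence. $\square$

## 4 Data augmentation operators and the trace formula

Let $(S_V,\mathcal V,\nu)$ be another $\sigma$-finite measure space. Let $(U,V)$ have joint density $\pi_{U,V}$ with respect to $\mu\times\nu$, with marginal densities $\pi_U$ and $\pi_V$. As in QHK, the conditional densities $\pi_{U|V}=\pi_{U,V}/\pi_V$ and $\pi_{V|U}=\pi_{U,V}/\pi_U$ are assumed to be defined almost everywhere. After deleting a null set from each of $S_U$ and $S_V$, which changes none of the integrals below, both marginals are positive and finite everywhere. The DA operator is the Markov operator $P$ with Mtd

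$$
p(u,u')=\int_{S_V}\pi_{U|V}(u'|v)\,\pi_{V|U}(v|u)\,\nu(dv). \tag{2}
$$

This Mtd leaves $\pi_U$ invariant.

**Theorem 2** (Qin, Hobert and Khare). *A necessary and sufficient condition for the DA operator $P$ to be trace-class is*

$$
\int_{S_U}p(u,u)\,\mu(du)<\infty. \tag{3}
$$

*Under (3), the eigenvalues $\lambda_i$ of $P$, counted with multiplicity, satisfy*

$$
\sum_i\lambda_i^k=\int_{S_U}p^{(k)}(u,u)\,\mu(du)<\infty\qquad\text{for every integer }k\ge1. \tag{4}
$$

*Proof.* Let $\mathbb E$ denote expectation over $V\sim\pi_V$, and put

$$
\varphi_v(u)=\frac{\pi_{U,V}(u,v)}{\pi_U(u)\,\pi_V(v)} .
$$

Each $\varphi_v$ is non-negative and has $\langle\varphi_v,1\rangle=1$, so Proposition 1 applies to it. Definition (2) reads

$$
p(u,u')=\mathbb E\big[\varphi_V(u)\,\varphi_V(u')\big]\,\pi_U(u'). \tag{5}
$$

This holds at every pair $(u,u')$, including those on the diagonal. We draw two identities from it.

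First, for $f\in L^2(\pi_U)$, multiply (5) by $f(u')\overline{f(u)}\pi_U(u)$ and integrate over $u$ and $u'$ to get

$$
\langle Pf,f\rangle=\mathbb E\,|\langle\varphi_V,f\rangle|^2. \tag{6}
$$

Fubini's theorem applies because the integral of the absolute value is $\langle P|f|,|f|\rangle\le\|f\|^2$. In particular, $P$ is non-negative.

Second, apply $P^{k-1}$ to (5) in the variable $u$. Tonelli's theorem gives $p^{(k)}(u,u')=\mathbb E[(P^{k-1}\varphi_V)(u)\,\varphi_V(u')]\,\pi_U(u')$ at every pair $(u,u')$. Setting $u'=u$ and integrating yields

$$
\int_{S_U}p^{(k)}(u,u)\,\mu(du)=\mathbb E\,\langle P^{k-1}\varphi_V,\varphi_V\rangle\quad\text{in }[0,\infty]. \tag{7}
$$

Now take the basis $\{e_i\}$ of Proposition 1. By (6), (1) and the case $k=1$ of (7),

$$
\sum_i\langle Pe_i,e_i\rangle
=\mathbb E\sum_i|\langle\varphi_V,e_i\rangle|^2
=\mathbb E\,\|\varphi_V\|^2
=\int_{S_U}p(u,u)\,\mu(du). \tag{8}
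$$

All terms are non-negative, so (8) holds whether its value is finite or infinite. By (F2), $P$ is trace-class if and only if (3) holds.

Assume (3). Then (8) shows that $\varphi_V\in L^2(\pi_U)$ almost surely. By (F3), there is an orthonormal basis $\{f_i\}$ with $Pf_i=\lambda_if_i$ and $0\le\lambda_i\le1$. Expand $\varphi_V$ in this basis and use (6) again. With the convention $0^0=1$,

$$
\mathbb E\,\langle P^{k-1}\varphi_V,\varphi_V\rangle
=\sum_i\lambda_i^{k-1}\,\mathbb E\,|\langle\varphi_V,f_i\rangle|^2
=\sum_i\lambda_i^{k-1}\langle Pf_i,f_i\rangle
=\sum_i\lambda_i^k .
$$

The last sum is at most $\sum_i\lambda_i<\infty$. Together with (7), this proves (4). $\square$

QHK list only the strictly positive eigenvalues, which gives the same sums. They also assume throughout that the chain is Harris ergodic and that $\mathcal V$ is countably generated. Neither assumption was needed here.

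## 5 Example

The following chain shows why Proposition 1 has to cover functions outside $L^2(\pi_U)$. Let $S_U=S_V=\mathbb R/\mathbb Z$ with Lebesgue measure, let $g$ be a probability density on this circle, and put $\pi_{U,V}(u,v)=g(u-v)$. Both marginals are uniform, $\varphi_v$ is a translate of $g$, and $p(u,u)=\|g\|^2$. The characters of the circle are eigenfunctions of $P$, with eigenvalues $|\hat g(n)|^2$, $n\in\mathbb Z$. By the Riemann–Lebesgue lemma, $P$ is always compact.

Take $g(x)=1/(2\sqrt x)$ for $0<x\le1$. Then no $\varphi_v$ is square integrable, so the ordinary Parseval identity applies to none of them. Equation (8) remains valid and shows that $P$ is not trace-class.

The choice of basis in Proposition 1 also matters. For this $g$, the functional $f\mapsto\langle f,g\rangle$ on bounded functions is discontinuous in the $L^2$ norm, so its null space is dense. That null space therefore contains an orthonormal basis of bounded functions. In such a basis, the left side of (1) is $0$ and the right side is $\infty$.
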